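\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\bar{\ell}}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}

\title{How local is Local Statistical Stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Statistical Stability (LSS), introduced by Ligett and Shenfeld, limits what a computation reveals about one random element of its sample, and characterizes adaptive generalization for linear queries. We ask what it guarantees about $k$ elements taken together, and hence about $k$-wise queries (U-statistics). Under a single prior it guarantees nothing, even for $k=2$. We show that a mechanism that is $(\epsilon,\delta)$-LSS under every i.i.d.\ prior is automatically stable for tuples of length up to a constant times $\sqrt{\ln(1/\epsilon)\ln(1/\delta)}$. We also construct such a mechanism that fails on tuples that are longer by only a constant factor. Both results hold whenever $\delta\le\epsilon$, the sample has at least $1/\epsilon$ elements, and $\ln(1/\delta)$ is at most a small power of $1/\epsilon$. Along the way, we show that LSS under every i.i.d.\ prior prevents overfitting with no assumption of sample accuracy, and we separate it from post hoc generalization.
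\end{abstract}

\section{Introduction}

An analyst who reuses a data set will choose new questions in light of old answers, and may thereby find a question on which the sample misrepresents the population. Following Dwork et al.~\cite{DFHPRR15}, the main defense against this has been to require that answers be computed stably. Ligett and Shenfeld~\cite{LS19} identified how much stability is needed when the questions are linear queries. Their notion, \emph{Local Statistical Stability} (LSS), asks that the output barely change an observer's beliefs about a single random element of the sample. For sample-accurate mechanisms, it is necessary and sufficient for generalization.

Many statistics, however, compare elements with one another. The area under an ROC curve, rank correlations, and contrastive losses are averages over pairs or longer tuples. Whether they generalize depends on the observer's \emph{joint} beliefs about several elements. For Differential Privacy this causes no difficulty, since one can replace the elements one at a time. For LSS that argument fails, because conditioning on one element changes the prior under which stability was assumed.

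For a fixed prior, the conclusion fails as well. Suppose that the elements are uniform in $\mathbb{Z}_N$, and that a mechanism adds the same secret uniform shift to all $n$ of them and publishes the results. The posterior of each element is exactly its prior. Yet the difference of any two elements lies in a known set of size at most $n^2$, so for large $N$ a pairwise query overfits completely.

This mechanism is tailored to the uniform distribution. In data analysis the distribution is unknown, and one wants stability whichever distribution generated the sample. That requirement still speaks only of single elements. We ask how many elements it protects jointly.

\subsection{Our Contribution}

We call a mechanism \emph{distribution-free} $(\epsilon,\delta)$-LSS if it is $(\epsilon,\delta)$-LSS under every i.i.d.\ prior. Let $\loss_k$ be the expected statistical distance between the prior and the posterior of $k$ random sample elements (Definition~\ref{def:kloss}).

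\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that the following holds. Let $0<\delta\le\epsilon\le\epsilon_0$, $n\ge1/\epsilon$ and $\ln(1/\delta)\le\epsilon^{-c}$, and set
\[
k^*=\sqrt{\ln(1/\epsilon)\,\ln(1/\delta)}.
\]
\begin{enumerate}
\item Every distribution-free $(\epsilon,\delta)$-LSS mechanism has $\loss_k\le\epsilon^{c}$ for all $k\le ck^*$, under every i.i.d.\ prior.
\item Some distribution-free $(\epsilon,\delta)$-LSS mechanism has $\loss_k\ge0.9$ for all $Ck^*\le k\le n$, under the uniform distribution on its domain.
\end{enumerate}
\end{theorem}

The two parts are Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first makes no assumption on the size of the domain or the structure of the mechanism. It extends the generalization guarantee of LSS from linear to $k$-wise queries (Corollary~\ref{cor:transfer}). For constant $k$ we prove a sharper bound, which loses only logarithmic factors; for pairs it is $O(\gamma\ln(1/\gamma))$, where $\gamma=\epsilon+\delta$ (Theorem~\ref{thm:smallk}).

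The proof also relates LSS to \emph{post hoc generalization}~\cite{CLNRW16}, the requirement that no overfitting linear query can be computed from the output. Distribution-free LSS implies post hoc generalization with a polynomial loss in the parameters, and needs no sample accuracy to do so (Theorem~\ref{thm:second}). The two notions separate when $\delta$ is much smaller than $\epsilon$ (Theorem~\ref{thm:separation}). For example, with $\epsilon=n^{-1/2}$ and $\delta=e^{-\ln^3n}$, LSS protects tuples of length $\Theta(\ln^2n)$, while post hoc generalization with the same $\delta$ and polynomially small error protects tuples of length $\Omega(\ln^3n)$.

The geometric mean has the following source. The parameter $\delta$ forces every query to concentrate as if it were evaluated on $\ln(1/\delta)$ fresh elements. As a result, given the output, two $k$-tuples from the sample share only about $k^2/\ln(1/\delta)$ nats of information. If this is well below $\ln(1/\epsilon)$, an observer can afford to guess it, and so can convert an overfitting $k$-wise query into an overfitting linear one.

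\subsection{Additional Related Work}

Jung et al.~\cite{JLNRSS20} and Shenfeld and Ligett~\cite{SL23} developed the posterior viewpoint of~\cite{LS19} into sharper generalization theorems. These combine sample accuracy with control of the posterior means of the queries of interest. Guarantees for non-linear queries are known from stronger assumptions on the mechanism, such as Differential Privacy~\cite{DMNS06,BNSSSU16,JLNRSS20} or subsampling~\cite{Bla23}. Feldman and Ghazi~\cite{FG17} compare the power of $k$-wise and unary queries for learning. We know of no earlier result that derives stability of tuples from LSS or from post hoc generalization.

The closest construction to ours is that of Nissim et al.~\cite{NSSSU18}, who show that post hoc generalization does not compose. We borrow their device of releasing information only when the sample has no repeated elements. Hiding a signal among random decoys is the idea of soft covering~\cite{Wyn75}. On the positive side, our use of a randomly drawn prior follows fingerprinting arguments such as~\cite{SU17}, and one step uses the union bound familiar from compression schemes~\cite{LW86}. Theorem~\ref{thm:smallk} uses Markov's polynomial inequality in the manner of~\cite{NS94}.

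\section{Stability of tuples: definition and properties}

Let $\X$ be a countable domain. A \emph{mechanism} $M$ is a randomized map from $\X^n$ to a countable set of responses. Its query is fixed and suppressed. In particular, $M$ may be an entire adaptive interaction with a fixed analyst, in which case the response is the view, including the analyst's coins. Unless stated otherwise, $D$ is a distribution over $\X$, $S\sim D^n$, and $R\sim M(S)$.

\paragraph{Notational conventions}
For $f:\X\to\mathbb{R}$ we write $f(s)=\frac1n\sum_if(s_i)$, $f(D)=\E_{X\sim D}f(X)$, and $\|f\|_D^2=f^2(D)$. A \emph{$k$-wise query} is a function $q:\X^k\to[0,1]$. Its value $q(s)$ is its average over ordered $k$-tuples of distinct positions of $s$, and $q(D)$ is its mean under $D^k$. In both cases, $\gap(f)=f(S)-f(D)$. Statistical distance is $\SD$, the point mass at $x$ is $\one_x$, and $z_+=\max\{z,0\}$. Throughout,
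\[
L=\ln(1/\epsilon),\qquad\Lambda=\ln(1/\delta),
\]
and $O(\cdot)$ hides absolute constants.

\subsection{The $k$-wise stability loss}

\begin{definition}[Local Statistical Stability~\cite{LS19}]
The \emph{stability loss} $\ell_D(r)$ is the statistical distance between $D$ and the law of a uniformly random element of $S$ given $R=r$. A mechanism is \emph{$(\epsilon,\delta)$-LSS} with respect to $D^n$ if
\[
\E\big[(\ell_D(R)-\epsilon)_+\big]\le\delta.
\]
It is \emph{distribution-free} $(\epsilon,\delta)$-LSS if this holds for every $D$.
\end{definition}

The original definition bounds $\sum_{r\in\mathbf{r}}\Pr[R=r](\ell_D(r)-\epsilon)$ for every set of responses $\mathbf{r}$. The expectation above is the largest such sum.

\begin{definition}[$k$-wise stability loss]\label{def:kloss}
Let $I_1,\dots,I_k$ be uniformly random distinct positions, and let $X'\sim D^k$ be independent of $R$. We set
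\[
\loss_k(M,D)=\SD\big((R,S_{I_1},\dots,S_{I_k}),\,(R,X')\big).
\]
\end{definition}

Thus $\loss_1=\E\,\ell_D(R)$. The loss $\loss_k$ is nondecreasing in $k$, and post-processing cannot increase it.

\subsection{Properties}

We first check that $\loss_k$ governs the generalization of $k$-wise queries.

\begin{lemma}\label{lem:meaning}
The maximum of $\E\gap(q_R)$, over all assignments $r\mapsto q_r$ of $k$-wise queries to responses, is $\loss_k$. If $2k\le n$, every such assignment satisfies $\E\gap(q_R)^2\le2\loss_{2k}+k^2/n$.
\end{lemma}

\begin{proof}
The first statement is the variational form of statistical distance. For the second, let $f_r=q_r-q_r(D)$. Then $f_R(S)^2$ is the average of $f_R\otimes f_R$ over two independent tuples of positions. The tuples intersect with probability at most $k^2/n$. Given that they are disjoint, the expectation is at most $2\loss_{2k}$, since $f_r\otimes f_r$ lies in $[-1,1]$ and has mean zero under $D^{2k}$.
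\end{proof}

The next lemma explains why it helps to have stability under all priors. An observer who has seen a few elements of the sample resembles an observer who has seen none, but holds a prior with small atoms at those elements.

\begin{definition}[Peeking and shifting]
Let $m\in\mathbb{N}$ and $0<\sigma\le1$, with $p=m\sigma\le\sqrt n/2$. In the \emph{peeking experiment}, $S\sim D^n$, and each entry of $T\in\X^m$ is independently a uniformly random element of $S$ with probability $\sigma$, and a fresh draw from $D$ otherwise. In the \emph{shifted experiment}, $T\sim D^m$ and $S\sim D_T^n$, where
\[
D_T=\Big(1-\frac pn\Big)D+\frac\sigma n\sum_{l=1}^m\one_{T_l}.
\]
In both experiments, $R\sim M(S)$.
\end{definition}

\begin{lemma}[Peeking can be charged to the prior]\label{lem:peek}
For any function $F(T,S,R)\in[0,1]$,
\[
\E_{\mathrm{peek}}F\le e^{1+2p\sigma}\,\E_{\mathrm{shift}}F+\frac{p^2}n+\frac{1-\sigma}p.
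\]
\end{lemma}

\begin{proof}
In each experiment, join a position of $T$ to a position of $S$ if one was copied from the other. Given that the resulting graph is a particular matching, $(T,S)$ has the same law in both experiments: matched entries are equal, and the entries are otherwise independent draws from $D$. A matching with $j$ edges has probability $(\sigma/n)^j(1-\sigma)^{m-j}$ when peeking, and $(\sigma/n)^j(1-p/n)^{n-j}$ when shifting. For $j\le2p$, the ratio is at most
\[
e^{-p+j\sigma}\,e^{p+p^2/n}\le e^{1+2p\sigma}.
\]
When peeking, the graph fails to be a matching with probability at most $p^2/n$. By Chebyshev's inequality, it has more than $2p$ edges with probability at most $(1-\sigma)/p$.
\end{proof}

\section{LSS Protects Short Tuples, and Only Short Tuples}\label{sec:main}

In proving positive results we assume that $D$ has finite support. This loses nothing in Theorems~\ref{thm:second}, \ref{thm:upper} and~\ref{thm:smallk}, since the quantities they bound are continuous in $D$ with respect to statistical distance.

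\subsection{LSS Implies Generalization without Sample Accuracy}

LSS bounds the posterior \emph{mean} of $\gap(q)$, which allows large gaps of unknown sign. To exclude these, we apply LSS to a random prior. In the \emph{Dirichlet experiment} with parameter $m>0$, we draw a distribution $\nu$ from the Dirichlet law with parameters $(mD(x))_x$, then $S\sim\nu^n$, and then $R\sim M(S)$. We use three facts.

\begin{itemize}
\item[(D1)] $\Pr[S=s]\ge e^{-n(n-1)/2m}D^n(s)$ for every $s$.
\item[(D2)] Given $S=s$ and $R$, for any function $h$, the variable $h(\nu)$ has mean $\frac{m\,h(D)+n\,h(s)}{m+n}$ and variance at most $\frac{m\,h^2(D)+n\,h^2(s)}{(m+n)^2}$.
\item[(D3)] If $g(D)=0$ and $\nu^g$ is the distribution proportional to $e^{g(x)}\nu(x)$, then $\E\big[F(\nu^g)\,(e^g(\nu))^{-m}\big]=\E F(\nu)$ for every $F\ge0$.
\end{itemize}

The first two follow from conjugacy~\cite{Fer73}: each observation adds $1$ to its parameter. In particular, the $i$-th element equals $x$ with conditional probability at least $mD(x)/(m+i-1)$, which gives (D1). For (D3), write $\nu=w/|w|$, where the $w_x$ are independent Gamma variables of shapes $mD(x)$ and $|w|$ is their sum. The substitution $w\mapsto e^gw$ gives $\E F(\nu)=\E[F(\nu^g)\exp(-|w|(e^g(\nu)-1))]$. Now integrate out $|w|$, which is a Gamma variable of shape $m$ independent of $\nu$.

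\begin{theorem}[Generalization in mean square]\label{thm:second}
If $M$ is distribution-free $(\epsilon,\delta)$-LSS, then for any $D$ and any queries $q_r:\X\to[0,1]$,
\[
\E\gap(q_R)^2\le4\big(\epsilon+\sqrt\delta+1/n\big).
\]
\end{theorem}

\begin{proof}
Assume $n\ge2$, let $f_r=q_r-q_r(D)$, and work in the Dirichlet experiment with $m=n(n-1)$. By (D2), given $S$ and $R$, the variable $f_R(\nu)$ has mean $f_R(S)/n$ and variance at most $1/n^2$. In particular, $\E f_R(\nu)^2\le2/n^2$. Therefore
\begin{align*}
\frac{\E f_R(S)^2}n-\frac2{n^2}
&\le\E\big[f_R(\nu)\,(f_R(S)-f_R(\nu))\big]\\
&\overset{(1)}\le\E\big[|f_R(\nu)|\,\ell_\nu(R)\big]
\overset{(2)}\le\frac{\sqrt2}n\big(\epsilon+\sqrt\delta\big),
\end{align*}
where (1) conditions on $\nu$ and $R$, and (2) uses Cauchy--Schwarz and LSS under each $\nu^n$. By (D1), passing to $S\sim D^n$ costs a factor of at most $\sqrt e$.
\end{proof}

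By averaging, the same bound holds when $q_r$ is chosen at random given $r$. We next prove a tail bound in which $\delta$ sets the scale.

\begin{theorem}[Sub-Gaussian generalization]\label{thm:subg}
Let $M$ be distribution-free $(\epsilon,\delta)$-LSS. Let $1\le t\le\Lambda/20$ and $b\ge1$ satisfy $b\Lambda(\epsilon+\sqrt\delta+n^{-1/2})\le1$. Given a finitely supported $D$ and functions $f_r$ with $f_r(D)=0$, $\|f_r\|_D\le1$ and $|f_r|\le b$,
\[
\Pr\Big[f_R(S)>20\sqrt{t/\Lambda}\Big]\le3\ln(b\Lambda)\,e^{-t}.
\]
\end{theorem}

\begin{proof}
Fix $\beta\ge20\sqrt{t/\Lambda}$. It suffices to show that $\Pr[\beta<f_R(S)\le2\beta]\le2e^{-t}$, since at most $\log_2(b\Lambda)$ such intervals cover the relevant range. Set $\theta=2t/\beta$, so that $\theta^2\le t\Lambda/100$ and $\theta\le\Lambda/40$. We use the Dirichlet experiment with $m=n^2/t$, noting that $m\ge nb^2$. Define
\[
g_r=\theta f_r/n,\qquad h_r=e^{g_r}-1,\qquad\mathcal{G}_r=\{\nu:h_r(\nu)\le\Lambda/2m\}.
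\]

Suppose that $f_r(s)\le2\beta$. Then
\[
m\,g_r(D)+n\,g_r(s)\le4t\le\Lambda/5,\qquad m\,g_r^2(D)+n\,g_r^2(s)\le2\theta^2/t\le\Lambda/50.
\]
Since $|g_r|\le1$, we have $h_r\le g_r+g_r^2$ and $h_r^2\le4g_r^2$. So by (D2), given $S=s$ and $R=r$, the variable $m\,h_r(\nu)$ has mean at most $\Lambda/4$ and variance at most $2\Lambda/25$. As $\Lambda\ge20$, Chebyshev's inequality gives $\nu\in\mathcal{G}_r$ with conditional probability at least $1/2$.

Let $Z_r(\mu)$ be the probability of the response $r$ under the prior $\mu^n$, and let $\nu_{r,u}=\nu^{uf_r/n}$. Then
\begin{align}
\Pr_{D^n}[\beta<f_R(S)\le2\beta]
&\overset{(1)}\le2e^{t/2}e^{-\theta\beta}\,\E\big[\one\{\nu\in\mathcal{G}_R\}\,e^{\theta f_R(S)}\big]\notag\\
&\overset{(2)}=2e^{-3t/2}\sum_r\E\big[\one\{\nu\in\mathcal{G}_r\}\,(1+h_r(\nu))^n\,Z_r(\nu_{r,\theta})\big],\tag{A}\label{eq:mgf}
\end{align}
where (1) uses (D1) and the previous paragraph, and (2) absorbs the exponential into the prior. On $\mathcal{G}_r$ we have $(1+h_r(\nu))^n\le e^{t\Lambda/2n}\le e^{1/40}$.

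It remains to show that tilting the prior barely increases $Z_r$. Put $Y_r(\mu)=Z_r(\mu)(\ell_\mu(r)-\epsilon)_+$, so that LSS says $\sum_rY_r(\mu)\le\delta$ for every $\mu$. Differentiating, with $\mu=\nu_{r,u}$,
\[
\frac{d}{du}Z_r(\nu_{r,u})=Z_r(\mu)\big(\E_{\mu^n}[f_r(S)\mid R=r]-f_r(\mu)\big)\le2b\epsilon Z_r(\mu)+2bY_r(\mu).
\]
Hence
\[
Z_r(\nu_{r,\theta})\le e^{2b\epsilon\theta}\Big(Z_r(\nu)+2b\int_0^\theta Y_r(\nu_{r,u})\,du\Big).
\]
On $\mathcal{G}_r$, convexity in $u$ gives $(e^{uf_r/n}(\nu))^m\le e^{\Lambda/2}$ for all $u\in[0,\theta]$. By (D3),
\[
\sum_r\E\big[\one\{\nu\in\mathcal{G}_r\}\,Y_r(\nu_{r,u})\big]\le e^{\Lambda/2}\sum_r\E\,Y_r(\nu)\le\sqrt\delta.
\]
The sum in~\eqref{eq:mgf} is therefore at most $e^{1/40}e^{2b\theta(\epsilon+\sqrt\delta)}\le e^{1/10}$. Since $t\ge1$, the required bound follows.
\end{proof}

\subsection{LSS Implies Stability of Short Tuples}\label{sec:upper}

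\begin{theorem}[Short tuples are stable]\label{thm:upper}
Let $c=1/40000$, and let $\epsilon$ be sufficiently small. Given $\delta\le\epsilon$ with $\Lambda\le\epsilon^{-c}$, $n\ge1/\epsilon$ and $k\le c\sqrt{L\Lambda}$, if $M$ is distribution-free $(\epsilon,\delta)$-LSS, then $\loss_k(M,D)\le\epsilon^c$ for every $D$.
\end{theorem}

We keep these hypotheses until the end of the proof, and set $\eta=\epsilon^{4c}$. Thus $k\le\Lambda$ and $L\le\Lambda\le\eta^{-1/4}$, and the bound in Theorem~\ref{thm:second} is at most $12\sqrt\epsilon$.

Let $X_1,X_2,\dots$ be drawn from $S$ uniformly with replacement, and define the \emph{predictive densities}
\[
W_j(y)=\Pr[X_{j+1}=y\mid R,X_1,\dots,X_j]\,/\,D(y).
\]
The first $k$ positions drawn are distinct except with probability $k^2/n$. Replacing the elements by fresh ones, one at a time, gives
\begin{equation}
\loss_k\le\frac{k^2}n+\sum_{j=0}^{k-1}a_j,\qquad\text{where}\quad a_j=\tfrac12\,\E\big[|W_j-1|(D)\big]=\E\gap\big(\one\{W_j>1\}\big).\tag{B}\label{eq:hybrid}
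\end{equation}
Each $W_j(y)$ is a martingale in $j$, so $a_j$ is nondecreasing. It is therefore enough to bound $a_k$.

Split the sequence into consecutive \emph{blocks} $U_1,U_2,\dots$ of length $k$. They are i.i.d.\ given $R$ and $S$. Let $P_r$ denote their law given $R=r$, and define
\[
\kappa_r(u,u')=\frac{P_r(u,u')}{P_r(u)P_r(u')}.
\]
We need two claims, proved in Appendix~\ref{apd:claims}. The first says that two blocks share little information; this is where the bound on $k$ is used. The second says that even a long tuple cannot make a function of very small norm overfit.

\begin{claim}\label{clm:density}
$\Pr[\kappa_R(U_1,U_2)>\eta^{-50}]\le3\eta^{24}$.
\end{claim}

\begin{claim}\label{clm:long}
For any $J\ge1$, if $\xi:\X\to[0,b]$ is determined by $R,X_1,\dots,X_J$, then
\[
\E\gap(\xi)\le\sqrt{JL}\,\big(3\,\E\|\xi\|_D+O(b\epsilon^{1/8})\big).
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
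Let $f_u$ be the query $\one\{W_k>1\}$ obtained when $U_1=u$, so that $a_k=\E\gap(f_{U_1})$. Here and below we suppress the dependence on the response. We split $f$ into a part that could have been guessed without seeing a block, and a part that disappears when many blocks are averaged.

\emph{The decomposition.} Fix $r$, and let $G$ be the operator on $L^2(P_r)$ with kernel $\kappa_r$. It is positive semidefinite, because
\begin{equation}
\langle v,Gv\rangle=\E\big[\,\E[v(U_1)\mid R,S]^2\;\big|\;R=r\big].\tag{C}\label{eq:psd}
\end{equation}
Set $H=\eta^{-50}$ and $\lambda=\eta^8$. Write $G=G_0+G_1$, where $G_0$ has kernel $\kappa_r\one\{\kappa_r\le H\}$. Letting the operators act on the index $u$, separately for each $y\in\X$, define
\[
w=(\lambda+G)^{-1}f,\qquad g=G_0w.
\]
Then $f-g=\lambda w+G_1w$. Also, $u\mapsto w_u(y)$ has norm at most $1/\lambda$ in $L^2(P_r)$, for every $y$.

\emph{The functions $g_u$ do not overfit.} The kernel of $G_0$ is at most $H$, so $|g_u(y)|\le H/\lambda$. Since $\gap$ is linear, the same argument gives, for every value of $S$,
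\begin{equation}
\max_u|\gap(g_u)|\le\frac H\lambda\Big(\sum_uP_R(u)\gap(f_u)^2\Big)^{1/2}.\tag{D}\label{eq:guess}
\end{equation}
The sum concerns a query chosen at random using $R$ alone. By Theorem~\ref{thm:second}, the right-hand side has expectation $O(\eta^{-58}\epsilon^{1/4})=O(\eta^2)$.

\emph{The remainder averages out.} Let $\bar f=\E[f_{U_1}\mid R,S]$ and $\bar g=\E[g_{U_1}\mid R,S]$. Then
\begin{align*}
\E\|\bar f-\bar g\|_D
&\le\E\big\|\E[\lambda w_{U_1}\mid R,S]\big\|_D+\E\|(G_1w)_{U_1}\|_D\\
&\overset{(1)}\le\sqrt\lambda+\E\big[\one\{\kappa_R(U_1,U_2)>H\}\,\|w_{U_2}\|_D\big]\\
&\overset{(2)}\le\sqrt\lambda+\sqrt{3\eta^{24}}/\lambda\le3\eta^4,
\end{align*}
where (1) uses~\eqref{eq:psd} and the inequality $\lambda^2x/(\lambda+x)^2\le\lambda$ for $x\ge0$, and (2) uses Cauchy--Schwarz and Claim~\ref{clm:density}.

\emph{Averaging over blocks.} Let $N=\lceil\eta^{-3}\rceil$, and let $\mathcal{F}$ be the information in $R,U_1,\dots,U_N$. Define
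\[
\hat f=\frac1N\sum_{i=1}^Nf_{U_i},\qquad\hat g=\E[\bar g\mid\mathcal{F}],\qquad\xi=\big(|\hat f-\hat g|-\eta\big)_+.
\]
By Jensen's inequality, pointwise on $\X$,
\[
\xi\le\E\big[(|\hat f-\bar f|-\eta)_++|\bar f-\bar g|\;\big|\;\mathcal{F}\big].
\]
Hoeffding's inequality, applied given $R$ and $S$, then yields $\E\|\xi\|_D\le\sqrt2e^{-N\eta^2}+3\eta^4=O(\eta^4)$. We apply Claim~\ref{clm:long} with $J=Nk$ and $b=1+H/\lambda$. Since $\sqrt{JL}\le\eta^{-2}$ and $\epsilon^{1/8}=\eta^{1250}$, it gives $\E\gap(\xi)=O(\eta^2)$.

Finally, $\hat g$ is a convex combination of the functions $g_u$, so the bound~\eqref{eq:guess} applies to it. Using $|\hat f-\hat g|\le\eta+\xi$ on both $S$ and $D$,
\[
a_k=\E\gap(\hat f)\le\E\gap(\hat g)+2\eta+\E\gap(\xi)+2\,\E\,\xi(D)\le2\eta+O(\eta^2).
\]
By~\eqref{eq:hybrid}, $\loss_k\le3k\eta+k^2/n\le\epsilon^c$.
\end{proof}

For constant $k$, a different argument gives a bound that is nearly linear in the stability parameters. Its proof is in Appendix~\ref{apd:smallk}.

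\begin{theorem}[Very short tuples cost only logarithms]\label{thm:smallk}
There is an absolute constant $C$ such that the following holds. Given $\gamma=\epsilon+\delta$ and $k\le\ln(1/\gamma)\le n/2$, if $M$ is distribution-free $(\epsilon,\delta)$-LSS, then $\loss_k(M,D)\le\gamma\,(C\ln(1/\gamma))^{k-1}$ for every $D$.
\end{theorem}

\subsection{LSS Does Not Imply Stability of Longer Tuples}

The following mechanism publishes many random embeddings of the domain. In one of them, about half of the sample has been moved into a secret halfspace.

\begin{definition}[The Hidden Halfspace Mechanism]
The mechanism has domain $\X=[n^3]$ and parameters $d,K\in\mathbb{N}$.
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Hidden Halfspace Mechanism
\smallskip\hrule\smallskip
\textbf{Input:} $s\in\X^n$\\
\textbf{Output:} a table $a=(a_{z,x})_{z\in[K],\,x\in\X}$ of vectors in $\mathbb{R}^d$
\begin{enumerate}
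\item Draw all $a_{z,x}$ independently from $\mathcal{N}(0,I_d)$.
\item Draw $z^*\in[K]$ and $\omega\in\{\pm d^{-1/2}\}^d$ uniformly.
\item Draw $n'\sim\mathrm{Poisson}(n/2)$, and mark $\min\{n',n\}$ uniformly random positions of $s$.
\item If the marked elements are distinct, then for each marked element $x$, multiply $a_{z^*,x}$ by $\sgn\langle a_{z^*,x},\omega\rangle$.
\item Return $a$.
\end{enumerate}
\end{minipage}}
\end{center}
\end{definition}

We analyze the real-valued table. Rounding it gives a countable range, preserves LSS by post-processing~\cite{LS19}, and changes $\loss_k$ arbitrarily little.

A prior that is spread out gives the observer too little information to find $z^*$. A prior that is concentrated produces repeated elements, and then the table is pure noise. The next lemma, proved in Appendix~\ref{apd:moment}, lets us treat all priors at once.

\begin{lemma}\label{lem:moment}
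There is an absolute constant $c_0>0$ such that the following holds. Given $u\in[0,1]^{\X}$ and independent $a_x\sim\mathcal{N}(0,I_d)$, let
\[
F(u)=\E_\omega\prod_x\big(1+u_x\sgn\langle a_x,\omega\rangle\big).
\]
If $\sum_xu_x^2\le\tau$, $\alpha\in\mathbb{N}$ and $\alpha\tau\le c_0d$, then $(\E F(u)^\alpha)^{1/\alpha}\le18e^{\tau/4}$.
\end{lemma}

\begin{theorem}[Longer tuples can be exposed]\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Given sufficiently small $\epsilon$, $\delta\le\epsilon$ with $\Lambda\le\epsilon^{-1/2}$, and $n\ge1/\epsilon$, the Hidden Halfspace Mechanism with $d=\lceil13\Lambda/c_0\rceil$ and $K=\lceil\epsilon^{-3}\rceil$ is distribution-free $(\epsilon,\delta)$-LSS. Under the uniform distribution, it has $\loss_k\ge0.9$ for all $C\sqrt{L\Lambda}\le k\le n$.
\end{theorem}

\begin{proof}
\emph{Stability.} Fix any $D$. Densities, $\E_a$ and the norms $\|\cdot\|_\alpha$ refer to a table of independent standard Gaussians. Let $N_x$ count the marked occurrences of $x$, and let $|N|=\sum_xN_x$. Given $N$, the output has density $Q_N=1$ if some $N_x\ge2$, and otherwise
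\[
Q_N(a)=\frac1K\sum_z\E_\omega\prod_{x:N_x=1}\big(1+\sgn\langle a_{z,x},\omega\rangle\big).
\]
Its overall density is $Z=\E_NQ_N$. The unmarked elements are fresh draws from $D$, so the posterior $D(\cdot\mid a)$ of a random element satisfies
\[
Z(a)\big(D(y\mid a)-D(y)\big)=\frac1n\,\E_N\big[(N_y-|N|D(y))(Q_N(a)-1)\big].
\]
Summing absolute values over $y$ gives $Z\ell_D\le\frac1n\sum_y|\E_N[N_y(Q_N-1)]|$. Hence $Z\cdot(\ell_D-\epsilon)\le\Gamma-\epsilon$, where
\[
\Gamma=\big|\E_N[Q_N-1]\big|+\frac1n\sum_y\big|\E_N[N_y(Q_N-1)]\big|.
\]
It suffices to prove that $\E_a(\Gamma-\epsilon)_+\le\delta$.

Replace $N$ by the counts of $n'$ independent draws from $D$, without truncating at $n$. Since $\|Q_N-1\|_1\le2$, this changes $\Gamma$ in $L^1$ by at most
\[
8\,\E\big[\tfrac{n'}n\one\{n'>n\}\big]=4\Pr[n'\ge n]\le4e^{-n/6}\le4\delta^2.
\]
The $N_x$ are now independent Poisson variables with means $t_x=nD(x)/2$. Put $u_x=t_x/(1+t_x)$ and $\tau=\sum_xu_x^2$. The probability of no repetition is
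\[
p_0=\prod_x(1+t_x)e^{-t_x}\le e^{-\tau/2},
\]
because $t_x-\ln(1+t_x)=\sum_{j\ge2}(1-1/j)u_x^j$. Given no repetition, the $N_x$ are independent Bernoulli variables with means $u_x$.

Let $F_z$ be the function of Lemma~\ref{lem:moment} for row $z$ of the table, and let $\Phi(u)=\frac1K\sum_z(F_z(u)-1)$. Writing $u^y$ for $u$ with coordinate $y$ set to $1$, we obtain
\[
\Gamma=p_0\Big(|\Phi(u)|+\frac1n\sum_yu_y\,|\Phi(u^y)|\Big),\qquad\text{where}\quad\frac1n\sum_yu_y\le\frac12.
\]
The $F_z$ are independent, nonnegative, and have mean $1$. If $\tau>4\Lambda$, this already gives $\E_a\Gamma\le3p_0\le3\delta^2$.

Otherwise, take $\alpha=\lceil8\Lambda/(\tau+1)\rceil$, so that $\alpha\ge2$ and $\alpha(\tau+1)\le13\Lambda\le c_0d$. Symmetrization and Khintchine's inequality give $\|\Phi(v)\|_\alpha\le2\sqrt{\alpha/K}\,\|F_1(v)\|_\alpha$ for any $v$. Applying Lemma~\ref{lem:moment} with $\tau+1$,
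\[
\|\Gamma\|_\alpha\le54\sqrt{\alpha/K}\;e^{-\tau/2}e^{(\tau+1)/4}\le\epsilon\,e^{-(\tau+1)/4},
\]
where we used $\alpha/K=O(\epsilon^{5/2})$. Therefore
\[
\E_a(\Gamma-\epsilon)_+\le\E_a(\Gamma/\epsilon)^\alpha\le e^{-\alpha(\tau+1)/4}\le\delta^2.
\]
In both cases, the total including the truncation error is at most $7\delta^2\le\delta$.

\emph{Overfitting.} Let $D$ be uniform and $k=\lceil C\sqrt{L\Lambda}\rceil$. Consider the query
\[
q_a(x_1,\dots,x_k)=\one\Big\{\max_z\Big\|\sum_ia_{z,x_i}\Big\|^2\ge kd+\frac{k^2}{50}\Big\}.
\]
With probability $1-O(1/n)$, $k$ fresh elements are distinct and lie outside $S$. Each squared norm is then $k$ times a $\chi^2_d$ variable. By the standard $\chi^2$ tail bound, the query accepts with probability at most $K\exp(-c_1\min\{k,k^2/d\})$, for an absolute $c_1>0$. This is below $0.01$ for large $C$, since $\ln K\le4L$, $k\ge CL$ and $d=O(\Lambda)$.

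Now take $k$ random distinct positions of $S$. With probability $1-O(1/n)$, the sample has no repetitions and at least $n/3$ positions are marked. Condition on the sample, the marks, $z^*$ and $\omega$ in this event, and consider the sum in row $z^*$. Its component along $\omega$ has mean at least $\sqrt{2/\pi}\,k/3>k/4$ and variance $O(k)$. It therefore exceeds $k/5$ with probability $1-O(1/k)$. The orthogonal component has squared norm $k$ times a $\chi^2_{d-1}$ variable, which exceeds $kd-k^2/50$ with probability $1-O(d/k^2)$. When both events hold, the query accepts.

Thus $\loss_k\ge0.95$ for small $\epsilon$, and monotonicity covers larger $k$.
\end{proof}

\section{Relationship to other notions of stability}

\subsection{Definitions}

\begin{definition}[Post hoc generalization~\cite{CLNRW16}]
A mechanism is \emph{$(\epsilon,\delta)$-post hoc generalizing} (PHG) if $\Pr[|\gap(q_R)|>\epsilon]\le\delta$ for every $D$ and all queries $q_r:\X\to[0,1]$.
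\end{definition}

\subsection{Implications}

An $(\epsilon,\delta)$-differentially private mechanism has $\loss_k\le k(e^\epsilon-1+\delta)$, by replacing one element at a time. Post hoc generalization gives a guarantee between this one and that of LSS.

\begin{theorem}[LSS and post hoc generalization]\label{thm:phg}
\leavevmode
\begin{enumerate}
\item A distribution-free $(\epsilon,\delta)$-LSS mechanism is $\big(\beta,\,4(\epsilon+\sqrt\delta+1/n)/\beta^2\big)$-PHG for every $\beta>0$.
\item An $(\epsilon,\delta)$-PHG mechanism is distribution-free $(\epsilon,\delta)$-LSS, and for $k\le\sqrt n/2$ it satisfies
\[
\loss_k\le k\big(\epsilon+e^{2k}\delta+2k^2/n\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:second} with Markov's inequality. For the second, let $q_r$ indicate the elements whose posterior exceeds their prior. Then $\ell_D(R)=\E[\gap(q_R)\mid R]$, and Jensen's inequality gives $\E(\ell_D(R)-\epsilon)_+\le\delta$. Next, Lemma~\ref{lem:peek} with $\sigma=1$ and $m=j$ shows that $\gap(\one\{W_j>1\})$ exceeds $\epsilon+j/n$ with probability at most $e^{1+2j}\delta+j^2/n$. For $j=0$ this holds by definition. Substituting into~\eqref{eq:hybrid}, which holds for every mechanism, gives the bound.
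\end{proof}

\subsection{Separations}

The first implication does not preserve a very small $\delta$. No implication can do so while keeping the error small.

\begin{theorem}[Post hoc generalization is strictly stronger than LSS]\label{thm:separation}
For every $a>0$ there is $C_a$ such that the following holds. Given sufficiently small $\epsilon$, $n\ge1/\epsilon$ and $C_aL\le\Lambda\le\epsilon^{-1/4}$, there is a distribution-free $(\epsilon,\delta)$-LSS mechanism that is not $(1/\Lambda,\delta^a)$-PHG.
\end{theorem}

\begin{proof}
Take the mechanism of Theorem~\ref{thm:lower} and $k=\lceil C\sqrt{L\Lambda}\rceil$. For large $C_a$ we have $k\le\min\{1,a\}\Lambda/10$. If the mechanism were $(1/\Lambda,\delta^a)$-PHG, Theorem~\ref{thm:phg} would give $\loss_k\le0.1+e^{3k-a\Lambda}+2\Lambda^3/n<0.9$, a contradiction.
\end{proof}

\section{Applications and Discussion}

Theorem~\ref{thm:upper} transfers sample accuracy to distribution accuracy for $k$-wise queries, assuming stability of single elements only.

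\begin{corollary}[Adaptive generalization for $k$-wise queries]\label{cor:transfer}
Let $c,\epsilon,\delta,n$ be as in Theorem~\ref{thm:upper}, and let $2k\le c\sqrt{L\Lambda}$. Suppose that an analyst adaptively issues $k$-wise queries $q_i$ and receives answers $r_i$, and that the whole interaction is distribution-free $(\epsilon,\delta)$-LSS. If $\Pr[\max_i|r_i-q_i(S)|>\alpha]\le\beta$, then
\[
\Pr\Big[\max_i|r_i-q_i(D)|>\alpha+\epsilon^{c/3}\Big]\le\beta+3\epsilon^{c/3}.
\]
\end{corollary}

\begin{proof}
For fixed $D$, the query maximizing $|r_i-q_i(D)|$ is a function of the view. By Lemma~\ref{lem:meaning} and Theorem~\ref{thm:upper}, its gap has second moment at most $3\epsilon^c$. Apply Markov's inequality and the triangle inequality.
\end{proof}

Our results determine the order of the longest protected tuple, but the constants are far from practical and we have not optimized them. Some polynomial restriction on $\ln(1/\delta)$ is necessary. Publishing $\lfloor\epsilon n\rfloor$ random elements is distribution-free $(\epsilon,0)$-LSS, and on a large domain it exposes tuples of length $O(1/\epsilon)$. We do not know the threshold when $\ln(1/\delta)$ is a larger power of $1/\epsilon$, or whether the logarithms in Theorem~\ref{thm:smallk} are needed. Finally, the Hidden Halfspace Mechanism needs a domain large enough that samples typically have no repetitions. On smaller domains LSS may protect longer tuples.

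\appendix

\section{Missing Details from Section~\ref{sec:main}}

\subsection{The two claims}\label{apd:claims}

\begin{proof}[Proof of Claim~\ref{clm:density}]
Set
\[
B=\epsilon^{-1/200},\qquad t=4k+L/100,\qquad\rho=\sqrt{t/\Lambda},\qquad b=B\sqrt\Lambda.
\]
These values of $t$ and $b$ satisfy the hypotheses of Theorem~\ref{thm:subg}. Fix $k\le j<2k$, let $T=(X_1,\dots,X_j)$, and define
\[
\psi=\min\{W_j,B\}-1,\qquad v=\|\psi\|_D.
\]
Both are functions of $(R,T)$. On pairs of probability zero we set $\psi=0$.

Consider the shifted experiment with $\sigma=1$ and $m=j$. Since $jB^2/n\le1/\Lambda\le\rho^2$, we have $\|\psi\|_{D_T}\le v+\rho$ and $|\psi(D_T)-\psi(D)|\le\rho^2$. For each $T$, Theorem~\ref{thm:subg} therefore applies under $D_T$ to the functions $(\psi-\psi(D_T))/(v+\rho)$. Returning to the peeking experiment by Lemma~\ref{lem:peek},
\[
\Pr[\gap(\psi)>21\rho(v+\rho)]\le e^{1+4k}\cdot3\ln(b\Lambda)e^{-t}+j^2/n=O(L\epsilon^{1/100}).
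\]
Call step $j$ \emph{good} if the conditional probability of this event given $(R,T)$ is at most $\rho^2/B$. By Markov's inequality, step $j$ is good except with probability $O(\Lambda^2\epsilon^{1/200})$.

Let $A=\E[\gap(\psi)\mid R,T]=(\psi\cdot(W_j-1))(D)$. Pointwise,
\[
\psi\cdot(W_j-1)\ge\psi^2\qquad\text{and}\qquad\psi\cdot(W_j-1)\ge\tfrac B4\,W_j\one\{W_j>B\}.
\]
The first inequality gives $v\le\sqrt A$. Since $\gap(\psi)\le B$, a good step has $A\le21\rho(\sqrt A+\rho)+\rho^2$, and hence $A\le484\rho^2$. Using the second inequality and $\psi(D)\le0$, a good step satisfies
\begin{align*}
\Pr[W_j(X_{j+1})>B\mid R,T]&\le4A/B=O(\epsilon^{1/200}),\\
\E\big[\min\{W_j(X_{j+1}),B\}\mid R,T\big]&=1+A+\psi(D)\le1+484\rho^2.
\end{align*}

By successive conditioning, the product
\[
\Pi=\prod_{j=k}^{2k-1}\one\{\text{step $j$ is good}\}\cdot\min\{W_j(X_{j+1}),B\}
\]
has mean at most
\[
e^{484kt/\Lambda}\le e^{484(4c^2+c/100)L}\le e^{8cL}=\eta^{-2}.
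\]
So $\Pi\le\eta^{-26}$ except with probability $\eta^{24}$. Moreover, $\Pi=\prod_{j=k}^{2k-1}W_j(X_{j+1})$ except with probability $O(\Lambda^3\epsilon^{1/200})\le\eta^{24}$. Finally,
\[
\kappa_R(U_1,U_2)=\frac{D^k(U_2)}{P_R(U_2)}\prod_{j=k}^{2k-1}W_j(X_{j+1}).
\]
The first factor has mean at most $1$, so it exceeds $\eta^{-24}$ with probability at most $\eta^{24}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:long}]
Let $p=\lceil\epsilon^{-1/4}\rceil$. We may assume that $JL\le p/2$, since otherwise the claim follows from $\gap(\xi)\le b$. Run the peeking experiment with $m=p^2$ and $\sigma=1/p$, using $X_1,X_2,\dots$ in order as the entries of $T$ copied from $S$. Except with probability $O(1/p)$, at least $J$ entries are copied. In that case $(X_1,\dots,X_J)=T_{I^*}$ for some tuple $I^*$ of distinct positions.

For each tuple $I$ of $J$ distinct positions, let $\xi_I$ be the function determined by $R$ and $T_I$. Define
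\[
\est(I)=\frac1p\sum_{l=1}^{p^2}\big(\xi_I(T_l)-\xi_I(D)\big),\qquad\pen(I)=\sqrt{2JL}\,\|\xi_I\|_D.
\]
Given $S$, $R$ and $T_I$, the variables $\xi_I(T_l)$ for $l\notin I$ are i.i.d. Their mean is $\xi_I(D)+\gap(\xi_I)/p$, and their second moment is at most $\|\xi_I\|_D^2+b^2/p$. Replacing the other $J$ summands by independent copies changes $\est(I)$ by at most $Jb/p$. Bernstein's inequality thus gives, except with probability $2e^{-JL}$,
\[
|\est(I)-\gap(\xi_I)|\le\sqrt{2JL\big(\|\xi_I\|_D^2+b^2/p\big)}+\frac{bJL}p+\frac{bJ}p\le\pen(I)+\zeta,
\]
where $\zeta=4b\sqrt{JL/p}$. This holds for all $I$ simultaneously, except with probability $2(p^2\epsilon)^J=O(\sqrt\epsilon)$.

Let $\hat I$ maximize $\est(I)-\pen(I)$. Outside the exceptional events,
\begin{align*}
\gap(\xi)&\le\est(I^*)+\pen(I^*)+\zeta\\
&\le\est(\hat I)-\pen(\hat I)+2\pen(I^*)+\zeta\\
&\le\gap(\xi_{\hat I})+2\sqrt{2JL}\,\|\xi\|_D+2\zeta.
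\end{align*}
The function $\xi_{\hat I}$ depends only on $R$ and $T$. In the shifted experiment, Theorem~\ref{thm:second} under each $D_T$, together with $\SD(D_T,D)\le p/n$, gives $\E|\gap(\xi_{\hat I})|=O(b\epsilon^{1/4})$. Since $p\sigma=1$, Lemma~\ref{lem:peek} gives a bound of the same order in the peeking experiment. The exceptional events contribute $O(b\epsilon^{1/4})$, and taking expectations proves the claim.
\end{proof}

\subsection{Very short tuples}\label{apd:smallk}

\begin{proof}[Proof of Theorem~\ref{thm:smallk}]
Randomly permuting the input changes none of the losses, so we may assume that $M$ is symmetric. We write $M(x,\mu^i)$ for its output law on the tuple $x$ followed by $i$ draws from $\mu$. By the triangle inequality, $\loss_k\le\sum_{j<k}\E_{x\sim D^j}\Delta(x)$, where
\[
\Delta(x)=\E_{y\sim D}\SD\big(M(x,y,D^{n-j-1}),\,M(x,D^{n-j})\big).
\]
The term $j=0$ is at most $\gamma$. Fix $1\le j<k$ and $x\in\X^j$.

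Let $A_y$ be an event attaining the statistical distance for $y$, and define
\[
q(r,y)=\one\{r\in A_y\}-\Pr_{y'\sim D}[r\in A_{y'}],\qquad h(s)=\E_{y\sim D}\,\E\,q(M(y,s),y)\quad(s\in\X^{n-1}).
\]
Then $h$ is symmetric and $|h|\le1$. Extending it multilinearly to signed measures, we have $\Delta(x)=h(x,D^{n-1-j})$. Since $q(r,\cdot)$ has mean zero under $D$, every distribution $\mu\ge D/2$ satisfies
\[
|h(\mu^{n-1})|\le2\,\E_{y\sim D}\SD\big(M(y,\mu^{n-1}),M(\mu^n)\big)\le4\,\loss_1(M,\mu)\le4\gamma.
\]

For $I\subseteq[j]$, let $P_I(u)$ be the value of $h(\mu^{n-1})$ at $\mu=D+\frac un\sum_{i\in I}(\one_{x_i}-D)$. This is a polynomial whose coefficients satisfy $|[u^l]P_I|\le(2j)^l/l!$. Let $d=\lceil\ln(1/\gamma)\rceil$. On the interval $[0,d/20j]$ we have $|P_I|\le4\gamma$, and the terms of degree above $d$ contribute at most $\sum_{l>d}(e/10)^l\le\gamma$.

Markov's polynomial inequality states that differentiating a polynomial of degree at most $d$ multiplies its maximum modulus on an interval of length $u_0$ by at most $2d^2/u_0$. Applying it $l\le j$ times to the truncation of $P_I$ gives
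\[
\big|[u^l]P_I\big|\le5\gamma\,(40jd)^l/l!\le5\gamma\,(40ed)^j.
\]
For $|I|=l$, polarization gives
\[
h\Big(\bigotimes_{i\in I}(\one_{x_i}-D),\,D^{n-1-l}\Big)=\frac{n^l}{(n-1)\cdots(n-l)}\sum_{I'\subseteq I}(-1)^{l-|I'|}\,[u^l]P_{I'}.
\]
The prefactor is at most $2^l$, and the left-hand sides sum over $I\subseteq[j]$ to $\Delta(x)$. Hence $\Delta(x)\le5\gamma(320ed)^j$. Summing over $j$ proves the theorem.
\end{proof}

\subsection{The moment bound}\label{apd:moment}

We use the following form of the Brascamp--Lieb inequality~\cite[Theorem~1(i)]{CDP15}. If $(g_1,\dots,g_\alpha)$ is a centered Gaussian vector with unit variances and covariance $\Sigma\preceq pI$, then for nonnegative measurable $\phi_i$,
\[
\E\prod_i\phi_i(g_i)\le\prod_i\big(\E\,\phi_i(g_i)^p\big)^{1/p}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For a uniform sign $\varsigma$, $u\in[0,1]$ and $p\ge1$, we have
\[
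\big(\E(1+u\varsigma)^p\big)^{1/p}\le e^{(p-1)u^2}.
\]
Indeed, for $p\le2$, Jensen's inequality under the weights $(1\pm u)/2$ gives $\E(1+u\varsigma)^p\le(1+u^2)^{p-1}$. For $p\ge2$, use $\E(1+u\varsigma)^p\le\cosh(pu)\le e^{p^2u^2/2}$.

Let $\omega_1,\dots,\omega_\alpha$ be independent copies of $\omega$, with Gram matrix $\Sigma$. Applying the Brascamp--Lieb inequality to each $x$, with $p=\|\Sigma\|$,
\[
\E F(u)^\alpha=\E_{\omega_1,\dots,\omega_\alpha}\prod_x\E_{a_x}\prod_{i=1}^\alpha\big(1+u_x\sgn\langle a_x,\omega_i\rangle\big)\le\E\,e^{\alpha\tau\|\Sigma-I\|}.
\]
The unit sphere of $\mathbb{R}^\alpha$ has a $\frac14$-net $V$ of size at most $9^\alpha$, and $\|\Sigma-I\|\le2\max_{v\in V}|v^\top\Sigma v-1|$~\cite[Chapter~4]{Ver18}. For each $v\in V$,
\[
v^\top\Sigma v-1=\frac1d\sum_{j=1}^d(\zeta_j^2-1),
\]
where the $\zeta_j$ are independent Rademacher sums of variance $1$. They are sub-Gaussian, so there are absolute constants $c_2,C_2>0$ with $\E e^{s(\zeta_j^2-1)}\le e^{C_2s^2}$ for $|s|\le c_2$. Take $s=\pm2\alpha\tau/d$ and $c_0=\min\{c_2/2,\,1/(16C_2)\}$. Then
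\[
\E F(u)^\alpha\le2\cdot9^\alpha\,e^{4C_2\alpha^2\tau^2/d}\le18^\alpha e^{\alpha\tau/4}.\qedhere
\]
\end{proof}

\end{document}
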